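# Sharp area and bandwidth thresholds for time-symmetric transmon gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-loop calibration can only find gates that its pulse parameterization contains. In the black-box tune-up of Leng, Mundada, Ghadimi and Houck, both drive quadratures are sums of Hann windows. Such pulses are symmetric in time, so they exclude the standard derivative (DRAG) correction. Here we determine what this symmetry costs. For a rotation by $\theta$ in time $T$ on a transmon of anharmonicity $\alpha$, we prove an infidelity floor of order $(\alpha T)^{-2}$, uniform over pulse shapes, and find its sharp constant. The floor disappears at two thresholds: when the pulse area passes $2\pi-\theta$, and when the number of Hann windows passes $\alpha T/2\pi+O(1)$. Beyond the second threshold, a weak correction to a single Hann window gives an exact gate on a three-level transmon. Below it, the infidelity has a spurious local minimum that persists with arbitrarily many parameters.

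---

A drive on the qubit transition of a transmon also couples to the second excited state. The resulting AC Stark shift produces a phase error of order $1/(\alpha T)$. This error is usually removed by a quadrature proportional to the derivative of the envelope, by a detuning [1–4], or by virtual $Z$ gates [5]. Recent pulse designs combine these corrections with stronger leakage suppression [6–8].

Leng et al. [9] instead let their AdamSPSA and AdamRSGF algorithms tune twenty Hann coefficients of an $X_{90}$ gate. Both of their quadratures are even about the midpoint of the pulse, whereas the DRAG quadrature is odd. This raises a question that precedes the choice of optimizer: does the Hann family contain a gate without the phase error?

It is known from nuclear magnetic resonance that a symmetric resonant pulse rotates an ideal qubit about an equatorial axis [10]. The Stark error of a given slow pulse is also known [1–4], and it cancels over a full $2\pi$ rotation [3]. These calculations do not bound the best pulse in a family whose dimension grows with $\alpha T$ and whose harmonics approach the leakage resonance. We know of no earlier bound of that kind.

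In this paper, we prove such a bound and show that its constant, its area restriction and its bandwidth restriction are all sharp. Complete proofs are in the supplement.

## Results

### Model.

Measure time in units of $T$, with $t\in[-\frac12,\frac12]$, and put $K=\alpha T$ and $\nu=K/2\pi$. We use the transmon Hamiltonian of [9], truncated to any number $d\ge3$ of levels, with a resonant drive $\Omega=I+iQ$ in the rotating-wave approximation:

$$
H(t)=-\frac K2a^\dagger a^\dagger aa+\frac12\big(\Omega(t)a^\dagger+\bar\Omega(t)a\big). \tag{1}
$$

Pulses are continuous functions. We call $\|\Omega\|_1$ the *area* and $\|\Omega\|_2^2$ the *energy*. The Hann family of [9] is

$$
\mathcal H_N=\Big\{\sum_{n=1}^N(A_n+iB_n)\big(1-\cos 2\pi n(t+\tfrac12)\big):A_n,B_n\in\mathbb R\Big\}.
$$

It consists of the even trigonometric polynomials of degree at most $N$ that vanish at $\pm\frac12$. For a general pulse, $\Omega_{>N}$ denotes the part of its Fourier series with $|n|>N$.

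The target is $X_\theta=e^{-i\theta X/2}$, with $0<\theta<\pi$. If $\chi$ is the qubit block of the propagator, the average gate infidelity [11] is

$$
\mathcal E=1-\tfrac16\big(\operatorname{tr}\chi^\dagger\chi+|\operatorname{tr}X_\theta^\dagger\chi|^2\big).
$$

### Error floor for time-symmetric pulses.

Define

$$
J_\theta=\Big(\int_{-\theta/2}^{\theta/2}\sqrt{\cos x}\,dx\Big)^2 .
$$

**Theorem 1.** *Fix $0<\mathcal A<2\pi-\theta$ and $0<\delta<1$. There are $\eta,C>0$, independent of $d$, $K$ and $N$, with the following property. Suppose that*

- **(A1)** $\Omega(-t)=\Omega(t)$,
- **(A2)** $\|\Omega\|_1\le\mathcal A$,
- **(A3)** $1+\|\Omega\|_2^2\le\eta\,(K-2\pi N)$.

*Then*

$$
\sqrt{24\,\mathcal E}+C\|\Omega_{>N}\|_2^2\ \ge\ (1-\delta)\frac{J_\theta}{K}. \tag{2}
$$

*In particular, if $\Omega\in\mathcal H_N$, then $\mathcal E\ge(1-\delta)^2J_\theta^2/(24K^2)$.*

For pulses of bounded energy, (A3) only requires $N\le\nu-O(1)$. A Hann pulse satisfying (A2) has energy at most $(2N+1)\mathcal A^2$. Thus (A3) holds automatically when $1\le N\le c\nu$, for a small constant $c>0$.

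The mechanism is geometric. Follow an ideal qubit that is in $|0\rangle$ at the midpoint of the pulse, and let $z(t)$ be the height of its Bloch vector. Symmetry leaves one error component that cannot be offset by adjusting the ideal rotation. For slow pulses, this component is proportional to $K^{-1}\int z|\Omega|^2$. To cancel it, the Bloch vector must reach the equator, which costs area $2\pi-\theta$. The alternative is to reverse the sign of the Stark shift, which requires frequencies beyond the anharmonicity.

### Area and bandwidth thresholds.

**Theorem 2.** *The following statements hold for large $K$, with constants independent of $d$.*

**(a) Constant.** *For each $\delta>0$, there is a fixed Hann pulse of area $\theta$ with $\mathcal E\le(1+\delta)J_\theta^2/(24K^2)$.*

**(b) Area.** *For each integer $p\ge1$, there is an $N_p$, independent of $K$, such that $\mathcal H_{N_p}$ contains a pulse of bounded energy and area $2\pi-\theta+O(1/K)$ with $\mathcal E=O(K^{-2p})$.*

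**(c) Bandwidth.** *There is an integer $n_1$, depending only on $\theta$, such that for $N\ge\nu+n_1$ the family $\mathcal H_N$ contains a pulse with*

$$
\|\Omega-\theta(1+\cos2\pi t)\|_\infty=O(K^{-1/2}),\qquad \mathcal E=O(K^{-3}).
$$

*If $d=3$, this pulse can be chosen with $\mathcal E=0$.*

To see the threshold, fix an area budget in $(\theta,2\pi-\theta)$ and a sufficiently large energy budget. Let $\mathcal E^*$ be the least infidelity in $\mathcal H_N$ within these budgets. For $d=3$ and large $K$, the two theorems give

$$
\mathcal E^*=
\begin{cases}
(1+o(1))\,\dfrac{J_\theta^2}{24K^2}, & N\to\infty\text{ and }\nu-N\to\infty,\\[2mm]
0, & N\ge\nu+n_1 .
\end{cases}
$$

The size of the correction in (c) is also optimal. By (2), a symmetric pulse within these budgets that beats the floor by a constant factor must have energy at least of order $1/K$ in harmonics above $\nu-O(1)$.

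### Local minima of the Hann landscape.

**Corollary 3.** *There are $N_0$ and $n_2$, depending only on $\theta$, such that for $N_0\le N\le\nu-n_2$ the infidelity on $\mathcal H_N\cong\mathbb R^{2N}$ has a local minimum that is not global. Its value is at least $J_\theta^2/(48K^2)$, whereas the infimum over $\mathcal H_N$ is $O(K^{-4})$.*

No area or energy constraint is imposed in this statement. Traps have been proved for specially constructed control problems [12] and observed numerically with restricted controls [13, 14]. Corollary 3 gives one for a routine gate and a pulse family used in experiment. The number of parameters can be arbitrarily large, although an exact three-level gate imposes only seven real conditions.

## Discussion

For an $X_{90}$ gate, $J_{\pi/2}\approx2.216$ and the floor is about $0.205/(\alpha T)^2$. The device of [9] has a 320 MHz anharmonicity and uses 20 ns pulses. Thus $\nu=6.4$, and the formula gives $1.3\times10^{-4}$. Their choice $N=10$ lies above $\nu$. We have not computed $\eta$ or $n_1$, so these numbers indicate a scale and do not certify that experiment. Likewise, Corollary 3 concerns the gate infidelity and not the measured losses of [9].

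The floor is a property of the pulse family. An odd quadrature, a detuning or a virtual $Z$ gate takes the control outside Theorem 1, as does line distortion that breaks the symmetry. The theorem also does not cover pulses whose energy is comparable to the gap $K-2\pi N$. Within its range, it shows that no optimizer can remove the phase error by adding Hann windows below the anharmonicity, although a single odd basis function removes it to leading order [3, 4].

## Methods

We use three standard tools.

1. **Duhamel's formula.** For a Hermitian Hamiltonian, the error of an approximate solution is at most its initial error plus the $L^1$ norm of its residual.
2. **The Hausdorff–Young and Young inequalities.** We use $\|\sum x_ne^{2\pi int}\|_4\le\|x\|_{4/3}$ and $\sum_{n,k}|h_{k-n}x_nx_k|\le\|h\|_2\|x\|_{4/3}^2$.
3. **Brouwer degree.** A continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if its $i$th component has opposite signs on the two $i$th faces, for each $i$ (Poincaré–Miranda). Also, if a smooth map has a zero with invertible Jacobian, every continuous map sufficiently close to it on a small ball around that zero has a zero in the ball.

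Several ideas have precedents. Sign-definite quadratic terms are a familiar obstruction to controllability [15], and Section 3.2 is an elementary form of the sharp Gårding inequality. Part (b) of Theorem 2 uses adiabatic boundary cancellation [16]. Part (c) combines Stark compensation by a second tone [17] with leakage cancellation by a near-resonant tone [7].

---

# Supplementary materials

Integrals without limits are over $[-\frac12,\frac12]$. Subscripts $\pm$ denote values at $t=\pm\frac12$. We write $u=\Omega/\sqrt2$ and $\vec\sigma=(X,Y,Z)$.

## 1. Consequences of time symmetry

Let $H_q=\frac12(IX+QY)$, and let $W$ solve $i\dot W=H_qW$ with $W(0)=1$. Put

$$
w=\langle1|W,\qquad z=|W_{00}|^2-|W_{10}|^2=-\operatorname{tr}(Zw^\dagger w),\qquad \vartheta=\arccos z .
$$

The Bloch vector of $W|0\rangle$ has height $z$ and speed at most $|\Omega|$. Hence $|\dot z|\le|\Omega|$, and $\vartheta$ is Lipschitz with $|\dot\vartheta|\le|\Omega|$.

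Let $\Psi$ be the $d\times2$ solution of $i\dot\Psi=H\Psi$ whose initial top block is $W_-$ and whose other rows start at zero. Its columns are orthonormal. Write its top block as $W\xi$ and its remaining rows as $\ell=(\ell_j)_{j\ge2}$. Then $\xi_-=1$, $\chi=W_+\xi_+W_-^\dagger$, and

$$
i\dot\xi=\bar u\,w^\dagger\ell_2,\qquad i\dot\ell=H'\ell+u|2\rangle\Psi_1,\qquad \Psi_1=w\xi, \tag{S1}
$$

where $H'$ is the compression of $H$ to the levels $j\ge2$.

Define

$$
\Lambda=\operatorname{tr}\ell_+^\dagger\ell_+,\qquad G=W_-^\dagger X_\theta^\dagger W_+,\qquad G\xi_+=c_0+\vec c\cdot\vec\sigma,\qquad \xi_Z=\tfrac12\operatorname{tr}(Z\xi_+).
$$

The matrix $G\xi_+$ is unitarily conjugate to $X_\theta^\dagger\chi$, and $\operatorname{tr}\chi^\dagger\chi=2-\Lambda$. Therefore

$$
|c_0|^2+|\vec c|^2=1-\tfrac12\Lambda,\qquad \mathcal E=\tfrac12\Lambda+\tfrac23|\vec c|^2 . \tag{S2}
$$

In particular, $\chi$ lies within $O(\sqrt{\mathcal E})$ of $X_\theta$ times a phase.

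**Lemma 1.** *If $\Omega$ is even, then $z$ is even, $\langle0|W_+W_-^\dagger|0\rangle=z_+$, and $\mathcal E\ge\frac23|\xi_Z|^2$.*

*Proof.* Since $ZH_qZ=-H_q$, uniqueness of solutions gives $W(-t)=ZW(t)Z$. Thus $z$ is even and $W_+W_-^\dagger=W_+ZW_+^\dagger Z$. This proves the first two claims.

The same symmetry gives $ZGZ=G^\dagger$. As $G\in SU(2)$, it follows that $\operatorname{tr}(ZG^\dagger)=0$. Hence $\xi_Z=\frac12\operatorname{tr}(ZG^\dagger\,\vec c\cdot\vec\sigma)$. Cauchy–Schwarz gives $|\xi_Z|\le|\vec c|$, and (S2) finishes the proof. ∎

## 2. Elimination of the higher levels

**Lemma 2.** *Suppose $\|\Omega\|_1\le2\pi$, and let $g$ be any scalar solution of $i\dot g=-Kg+u$. Put*

$$
b=|g_-|+|g_+|,\qquad \rho=\int|\Omega||g|,\qquad \tau=\int|\Omega||g|^2 .
$$

*Then, with an absolute constant $C$,*

$$
|g_+|\,|\chi_{10}|\le\sqrt\Lambda+C\rho,\qquad \sup_t\|\xi-1\|\le C(b+\rho), \tag{S3}
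$$

$$
\Big|\xi_Z-\frac i2\int z\bar ug\Big|\le C\big((b+\rho)^2+\tau\big). \tag{S4}
$$

*Proof.* Set $r=\ell-g|2\rangle\Psi_1$. By (S1),

$$
i\dot r=H'r+f,\qquad f=g(H'+K)|2\rangle\Psi_1-ig|2\rangle\dot\Psi_1 .
$$

Here $(H'+K)|2\rangle=\frac{\sqrt3}2\Omega|3\rangle$, with terms in level 3 omitted if $d=3$. Also $i\dot\Psi_1=\frac12\Omega\Psi_0+\bar u\ell_2$. Thus $\|f\|\le C|\Omega||g|$. If $U'$ is the propagator of $H'$ starting at $-\frac12$, Duhamel's formula gives

$$
r(t)=-g_-U'(t)|2\rangle w_-+O(\rho). \tag{S5}
$$

Apply $\ell_+=g_+|2\rangle\Psi_1(\frac12)+r_+$ to the unit vector $W_-^\dagger|0\rangle$. The row $w_-$ annihilates this vector, and $\Psi_1(\frac12)$ sends it to $\chi_{10}$. This proves the first bound in (S3).

Next, (S5) gives $\sup\|r\|\le C(b+\rho)$, and (S1) reads

$$
i\dot\xi=\bar ug\,w^\dagger w\,\xi+\bar u\,w^\dagger r_2 . \tag{S6}
$$

Integration proves the second bound in (S3). Replacing $\xi$ by $1$ on the right of (S6) therefore changes its integral by $O(\rho(b+\rho))$.

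For the last term of (S6), use the identity

$$
\bar ur_2=-i\frac{d}{dt}(\bar gr_2)+\bar g\Big(\frac{\sqrt3}2\bar\Omega r_3+f_2\Big).
$$

Integrating by parts, with $\|\dot w\|\le|\Omega|$, gives

$$
\Big\|\int\bar u\,w^\dagger r_2\Big\|\le C\big((b+\rho)\sup\|r\|+\tau\big).
$$

Hence $\xi_+=1-i\int\bar ug\,w^\dagger w+O((b+\rho)^2+\tau)$. Taking the $Z$ component proves (S4). ∎

## 3. Proof of Theorem 1

In this section, constants depend only on $\theta$ and $\mathcal A$, and $\eta$ is sufficiently small.

Split $u=u_<+u_>$ into its harmonics with $|n|\le N$ and $|n|>N$. Put $s=\|u_>\|_2$ and $\kappa=K-2\pi N$. By (A3), $K\ge\kappa\ge1/\eta$. Thus (2) is immediate if $\mathcal E>\eta$ or $s^2>\eta$, and we may assume

$$
\mathcal E\le\eta,\qquad s^2\le\eta . \tag{S7}
$$

### 3.1 Remainder estimates

Let $u_n=u_{-n}$ be the Fourier coefficients of $u$. For $|n|\le N$, define

$$
M_n=\frac1{K-2\pi n},\qquad x_n=M_n|u_n|,\qquad S=\sum_{|n|\le N}M_n|u_n|^2 .
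$$

By (A3), $S\le\eta$. All errors will be bounded in terms of

$$
\mathcal R=\mathcal E+s^2+\sqrt\eta\,S\le3\eta .
$$

We apply Lemma 2 to $g=g_<+g_>$, where

$$
g_<=\sum_{|n|\le N}M_nu_ne^{2\pi int},\qquad g_>(t)=-i\int_{-1/2}^te^{iK(t-t')}u_>(t')\,dt' .
$$

We have $|g_>|\le s$ and $\|g_<\|_2^2\le S/\kappa$. Moreover, $\sum M_n^2\le\sum_{j\ge0}(\kappa+2\pi j)^{-2}\le2/\kappa$. The Hausdorff–Young and Hölder inequalities give

$$
\|g_<\|_4^2\le\|x\|_{4/3}^2\le\Big(\sum M_n^2\Big)^{1/2}S\le\sqrt{2/\kappa}\;S . \tag{S8}
$$

Since $\|\Omega\|_2^2\le\eta\kappa$, we obtain

$$
\int|\Omega||g_<|\le\sqrt{\eta S},\qquad \rho\le C\sqrt{\mathcal R},\qquad \tau\le C\mathcal R .
$$

By (S2) and (S7), $|\chi_{10}|\ge\frac12\sin(\theta/2)$. Then (S3) gives $|g_+|\le C\sqrt{\mathcal R}$. Because $g_<$ is periodic and $|g_>|\le s$, both $b$ and $|g_<(\pm\frac12)|$ are at most $C\sqrt{\mathcal R}$.

We now remove the high harmonics from (S4). First,

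$$
\Big|\int z\bar u_>g\Big|\le s(\|g_<\|_2+s)\le C\mathcal R .
$$

Second, $\bar u_<g_>=-i\frac d{dt}(\bar g_<g_>)+\bar g_<u_>$. Integration by parts gives

$$
\Big|\int z\bar u_<g_>\Big|\le s\Big(|g_<(\tfrac12)|+\int|\Omega||g_<|+\|g_<\|_2\Big)\le C\mathcal R .
$$

Lemmas 1 and 2 now imply

$$
\operatorname{Re}\int z\bar u_<g_<\ \le\ \sqrt{6\mathcal E}+C\mathcal R . \tag{S9}
$$

### 3.2 Positivity of the Stark term

We first show that $z$ is positive. By (S3), $\xi_+=1+O(\sqrt\eta)$. Thus $W_+W_-^\dagger$ is within $O(\sqrt\eta)$ of $X_\theta$ times a phase. Lemma 1 gives $|z_+|=\cos(\theta/2)+O(\sqrt\eta)$, so $\vartheta_+$ is within $O(\sqrt\eta)$ of either $\theta/2$ or $\pi-\theta/2$. The second case is excluded by $\vartheta_+\le\mathcal A/2<\pi-\theta/2$.

For $0\le t\le\frac12$, the total variation of $\vartheta$ on $[0,\frac12]$ is at least $2\vartheta(t)-\vartheta_+$ and at most $\mathcal A/2$. Hence $\vartheta\le(\mathcal A+\theta)/4+O(\sqrt\eta)$, and

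$$
z(t)\ge z_0:=\tfrac12\cos\frac{\mathcal A+\theta}4>0 . \tag{S10}
$$

Next put

$$
m_n=\frac{M_n+M_{-n}}2=\frac K{K^2-4\pi^2n^2}\ge\frac1K .
$$

The Fourier coefficients $\hat z_n$ are real and even, and $u_n$ is even. Therefore $S=\sum m_n|u_n|^2$ and

$$
\operatorname{Re}\int z\bar u_<g_<=\sum_{|n|,|k|\le N}\frac{m_n+m_k}2\,\hat z_{k-n}\bar u_ku_n .
$$

Write $\frac12(m_n+m_k)=\min(m_n,m_k)+\frac12|m_n-m_k|$, and let $\Sigma$ be the contribution of the minimum. For the other contribution, use

$$
|m_n-m_k|\le\pi|n-k|\,(M_nM_k+M_{-n}M_{-k}).
$$

Since $z_+=z_-$, the Fourier coefficients of $\dot z$ are $2\pi in\hat z_n$. By Young's inequality and (S8), this contribution has modulus at most

$$
\tfrac12\|\dot z\|_2\|x\|_{4/3}^2\le C\sqrt\eta\,S .
$$

Thus (S9) gives

$$
\Sigma\le\sqrt{6\mathcal E}+C\mathcal R . \tag{S11}
$$

For $\lambda>0$, let $u^\lambda$ be the sum of the terms $u_ne^{2\pi int}$ with $|n|\le N$ and $m_n>\lambda$. Then

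$$
\Sigma=\int_0^\infty\Big(\int z|u^\lambda|^2\,dt\Big)d\lambda .
$$

We have $u^\lambda=u_<$ whenever $\lambda<1/K$. With (S10), this yields

$$
\Sigma\ge z_0S,\qquad \Sigma\ge\frac1K\int z|u_<|^2 . \tag{S12}
$$

The first inequality and (S11) give $S\le C(\sqrt{\mathcal E}+s^2)$, after absorbing the term $C\sqrt\eta\,S$. Consequently $\mathcal R\le C(\sqrt{\eta\mathcal E}+s^2)$. Also, since $\|u_<\|_2^2\le KS$,

$$
\frac1K\Big|\int z\big(|u|^2-|u_<|^2\big)\Big|\le\frac{2\|u_<\|_2s+s^2}K\le\frac SK+2s^2\le C\mathcal R .
$$

The second inequality in (S12) therefore gives

$$
\frac1K\int z|\Omega|^2\le(1+C\sqrt\eta)\sqrt{24\mathcal E}+Cs^2 . \tag{S13}
$$

### 3.3 The sharp constant

On $[0,\frac12]$, write $|\Omega|=\dot\vartheta+(|\Omega|-\dot\vartheta)$. The second summand is nonnegative. By evenness and (S10),

$$
\int\sqrt z\,|\Omega|\ge2\int_0^{\vartheta_+}\sqrt{\cos x}\,dx+\sqrt{z_0}\,\big(\|\Omega\|_1-2\vartheta_+\big).
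$$

Since $\vartheta_+=\theta/2+O(\sqrt\eta)$, Cauchy–Schwarz gives

$$
\Big(\int z|\Omega|^2\Big)^{1/2}\ge\sqrt{J_\theta}+\sqrt{z_0}\,\big(\|\Omega\|_1-\theta\big)-C\sqrt\eta . \tag{S14}
$$

Finally, $\|\Omega\|_1\ge2\vartheta_+\ge\theta-C\sqrt\eta$. For small enough $\eta$, (S13) and (S14) prove (2). ∎

## 4. Proof of Theorem 2

### 4.1 A two-scale expansion

Let $\Omega_0$ be a real Hann pulse with integral $\theta'\in\{\theta,\theta-2\pi\}$. Put

$$
\varphi(t)=\int_0^t\Omega_0,\qquad J[\Omega_0]=\int\Omega_0^2\cos\varphi,\qquad u_0=\Omega_0/\sqrt2,\qquad \epsilon=K^{-1/2}.
$$

For $\zeta=\zeta_1+i\zeta_2\in\mathbb C$ and a smooth function $v$, consider the even pulse

$$
\Omega=(1+\epsilon^2\zeta)\Omega_0+\sqrt2\,\epsilon\big(v(t)e^{iKt}+v(-t)e^{-iKt}\big). \tag{S15}
$$

Throughout Section 4, we define $w,z,\Psi,\xi,\ell$ and $G$ using the ideal propagator $W=e^{-i\varphi X/2}$ of $\Omega_0$. Identity (S2) remains valid, and now $G=\pm1$. Put $y(t)=-i\int_{-1/2}^tvw$.

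**Lemma 3.** *Uniformly in $d$, for bounded $\zeta$ and for $\Omega_0,v$ bounded in $C^2$,*

$$
\xi_+=1-i\epsilon^2\Gamma+O(\epsilon^3),\qquad \ell_+=\epsilon e^{iK/2}|2\rangle y_++O(\epsilon^3),
$$

*where*

$$
\Gamma=\tfrac14\|\Omega_0\|_2^2+\tfrac{\theta'}2\zeta_1X+\sin\tfrac{\theta'}2\,\zeta_2Y-\tfrac14J[\Omega_0]Z+\int\bar v\,w^\dagger y . \tag{S16}
$$

*Proof.* Define

$$
\Gamma(t)=\int_{-1/2}^t\Big(\tfrac12\Omega_0W^\dagger(\zeta_1X+\zeta_2Y)W+u_0^2w^\dagger w+\bar v\,w^\dagger y\Big).
$$

We have $W^\dagger YW=Y\cos\varphi-Z\sin\varphi$ and $w^\dagger w=\frac12(1-Z\cos\varphi-Y\sin\varphi)$. Since $\varphi$ is odd, $\Gamma(\frac12)$ equals (S16).

Take the approximate solution with top block $W(1-i\epsilon^2\Gamma(t))$, with row 2 equal to $\epsilon e^{iKt}y+\epsilon^2u_0w$, and with all other rows zero. It has the correct initial value. Substitute it into the Schrödinger equation. The residual is $O(\epsilon^3)$ plus finitely many terms $\epsilon^he^{ikKt}|j\rangle f(t)$, with $f$ bounded in $C^1$ and with the following indices:

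| Row $j$ | $k$ for $h=1$ | $k$ for $h=2$ | $e_j=j(j-1)/2$ |
|---|---|---|---|
| $0,1$ | $\pm1$ | $2$ | $0$ |
| $2$ | $-1$ | $0$ | $1$ |
| $3$ | $1$ | $0,2$ | $3$ |

The terms with $k=e_j$ have cancelled by the definitions of $y$ and $\Gamma(t)$.

Let $H_0$ be the undriven Hamiltonian. Then

$$
(i\partial_t-H_0)\,e^{ikKt}|j\rangle f=e^{ikKt}|j\rangle\big(K(e_j-k)f+i\dot f\big).
$$

Each listed term is therefore removed by subtracting $\epsilon^{h+2}e^{ikKt}|j\rangle f/(e_j-k)$ from the approximate solution. These corrections, and the residual they leave, are $O(\epsilon^3)$ and involve only levels $j\le4$. Duhamel's formula completes the proof. ∎

Let $\vec\Gamma$ be the vector of Pauli components of $\Gamma$. Lemma 3 gives

$$
F:=-K\operatorname{Im}(\vec c/c_0)=\operatorname{Re}\vec\Gamma+O(\epsilon). \tag{S17}
$$

If $F=0$, then $\vec c/c_0$ is real. Comparing traceless parts in $\xi_+^\dagger\xi_+=1-\ell_+^\dagger\ell_+$ then gives $2|c_0||\vec c|\le\Lambda/2$. Since $|c_0|\to1$ and $\Lambda\to0$, (S2) shows that for large $K$,

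$$
F=0\quad\Longrightarrow\quad\mathcal E\le\Lambda . \tag{S18}
$$

We also need an approximation fact. For any $p\ge1$, every nonnegative even function in $L^2$ is an $L^2$ limit of Hann pulses $(1+\cos2\pi t)^pP(t)$, where $P$ is a nonnegative even trigonometric polynomial. To see this, first approximate by a continuous nonnegative even function that vanishes near the endpoints. Then divide by $(1+\cos2\pi t)^p$ and take Fejér means. A nonzero integral can be preserved by rescaling, and $J[\cdot]$ is continuous on $L^2$.

### 4.2 The constant

Let $\varphi$ solve $\dot\varphi\sqrt{\cos\varphi}=\sqrt{J_\theta}$ with $\varphi(0)=0$. The function $\dot\varphi$ is even and positive, has integral $\theta$, and satisfies $J[\dot\varphi]=J_\theta$.

Approximate it by a nonnegative Hann pulse $\Omega_0$ of integral $\theta$, and take $\zeta=0$ and $v=0$. By Lemma 3 and (S2),

$$
\mathcal E=\frac{J[\Omega_0]^2+O(\epsilon)}{24K^2}. \tag{S19}
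$$

Since $J[\Omega_0]$ can be arbitrarily close to $J_\theta$, this proves (a).

### 4.3 The area threshold

Take $\theta'=\theta-2\pi$. For a negative even pulse with this integral, $\phi=|\varphi|$ increases from $0$ to $\pi-\theta/2>\pi/2$ on $[0,\frac12]$, and

$$
J[\Omega_0]=2\int_0^{\pi-\theta/2}|\Omega_0|\cos\phi\,d\phi .
$$

Use one constant speed for $\phi<\pi/2$ and another for $\phi>\pi/2$, with total time $\frac12$. When either speed tends to infinity, the other stays bounded. Thus $J$ takes both signs.

By the approximation fact, there are two nonpositive Hann pulses of integral $\theta'$, vanishing to order at least $p$ at both endpoints, whose values of $J$ have opposite signs. Let $\Omega_0^\mu$, for $0\le\mu\le1$, be the segment joining them. With $v=0$, (S17) becomes

$$
F=\big(\tfrac{\theta'}2\zeta_1,\ \sin\tfrac{\theta'}2\,\zeta_2,\ -\tfrac14J[\Omega_0^\mu]\big)+O(\epsilon).
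$$

For large $K$, Poincaré–Miranda gives a zero in $[-1,1]^2\times[0,1]$. The corresponding pulse has fixed degree, bounded energy and area $|1+\zeta/K|(2\pi-\theta)$. By (S18), it remains to bound its leakage.

Write $H'=-KD+V'$, where $D=\operatorname{diag}(e_j)_{j\ge2}$. Using the full pulse $\Omega$ in $H_q$, $V'$ and $u$, define top blocks $\Psi_q^{(k)}$ and lower blocks $\ell^{(k)}$ by $\ell^{(0)}=0$ and

$$
i\dot\Psi_q^{(k)}=H_q\Psi_q^{(k)}+\bar u|1\rangle\ell_2^{(k)},\qquad \Psi_q^{(k)}(-\tfrac12)=\delta_{k0}W_-,
$$

$$
D\ell^{(k+1)}=-i\dot\ell^{(k)}+V'\ell^{(k)}+u|2\rangle\langle1|\Psi_q^{(k)} .
$$

By induction, $\ell^{(k)}$ involves only levels up to $k+1$, and its derivatives are bounded uniformly in $K$ and $d$. For $1\le k\le p$, it vanishes to order at least $p-k+1$ at both endpoints.

Sum these blocks with weights $K^{-k}$ over $0\le k\le p$. The sum has the correct initial value, no final leakage, and residual $-K^{-p}D\ell^{(p+1)}$. Duhamel's formula gives $\Lambda=O(K^{-2p})$, which proves (b).

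### 4.4 The bandwidth threshold

Take $\Omega_0=\theta(1+\cos2\pi t)$. Then $z=\cos\varphi>0$ and $J[\Omega_0]>0$. On $L^2$, define a continuous linear map and a continuous real quadratic form by

$$
Lv=y_+\in\mathbb C^2,\qquad q(v)=\tfrac12\operatorname{Re}\int\bar v\,\operatorname{tr}(Zw^\dagger y).
$$

The entries of $w=(-i\sin\frac\varphi2,\cos\frac\varphi2)$ are linearly independent functions. Hence $L$ has a bounded right inverse $L^+$.

*A tone that cancels the phase error.* Let $v_\omega=e^{i\omega t}\psi$, where $\psi\ne0$ is smooth with compact support in $(-\frac12,\frac12)$. As $\omega\to+\infty$, integration by parts gives $y=-v_\omega w/\omega+O(\omega^{-2})$. Therefore

$$
Lv_\omega=O(\omega^{-2}),\qquad q(v_\omega)=\frac1{2\omega}\int z|\psi|^2+O(\omega^{-2}).
$$

For a large fixed $\omega$, the function $v_\omega-L^+Lv_\omega$ lies in $\ker L$ and has $q>0$. Rescale it to obtain $v_*$ with $Lv_*=0$ and $q(v_*)=\frac14J[\Omega_0]$.

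*A nondegenerate zero.* For $\mu\in\mathbb R$ and $\beta\in\mathbb C^2$, put $v=\mu v_*+L^+\beta$. Define a polynomial map of seven real variables by

$$
\Phi(\zeta,\mu,\beta)=(\operatorname{Re}\vec\Gamma,\ Lv)\in\mathbb R^3\times\mathbb C^2 .
$$

Its last component is $\beta$. Its $Z$ component is independent of $\zeta$ and equals $\frac14(\mu^2-1)J[\Omega_0]$ when $\beta=0$. Its $X$ and $Y$ components are affine in $\zeta$, with invertible linear part. Thus $\Phi$ has a zero with $\mu=1$ and $\beta=0$, where its Jacobian is block triangular and invertible.

Choose a closed ball $\mathcal B$ around this zero and a number $\delta_0>0$ such that every continuous map within $\delta_0$ of $\Phi$ on $\mathcal B$ has a zero in $\mathcal B$.

*Projection onto Hann windows.* Write $K=2\pi n_0+\lambda$, where $n_0=\lfloor\nu\rfloor$ and $0\le\lambda<2\pi$. Let $P_n$ be the orthogonal projection of $L^2$ onto the trigonometric polynomials of degree at most $n$ that vanish at $\pm\frac12$. Replace $v$ by

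$$
\tilde v=e^{-i\lambda t}P_n(e^{i\lambda t}v),
$$

and call the resulting map $\Phi_{n,\lambda}$.

The projections $P_n$ converge strongly to the identity. The functions $e^{i\lambda t}v$, with $\lambda\in[0,2\pi]$ and parameters in $\mathcal B$, form a compact subset of $L^2$. Hence $\Phi_{n,\lambda}\to\Phi$ uniformly on $\mathcal B$ and in $\lambda$. Fix $n=n_1$ so that their distance is at most $\delta_0/2$.

The function $\tilde ve^{iKt}$ is a trigonometric polynomial of degree at most $n_0+n_1$ that vanishes at $\pm\frac12$. Thus the pulse (S15), with $\tilde v$ in place of $v$, belongs to $\mathcal H_N$ whenever $N\ge\nu+n_1$. The functions $\tilde v$ are uniformly bounded in $C^2$. So Lemma 3 applies, and $\|\Omega-\Omega_0\|_\infty=O(\epsilon)$.

*Conclusion.* At a zero of $\Phi_{n_1,\lambda}$ we have $y_+=y_-=0$. The last term of (S16) equals $-i\int\dot y^\dagger y$, which is then Hermitian. Hence $\vec\Gamma=\operatorname{Re}\vec\Gamma=0$. Lemma 3 and (S2) give $\mathcal E=O(\epsilon^6)=O(K^{-3})$.

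If $d=3$, use instead the continuous map defined by the exact dynamics,

$$
\big(F,\ \epsilon^{-1}e^{-iK/2}\ell_2(\tfrac12)\big)=\Phi_{n_1,\lambda}+O(\epsilon).
$$

For large $K$, it is within $\delta_0$ of $\Phi$ on $\mathcal B$ and so has a zero. There $F=0$ and $\Lambda=0$, and (S18) gives $\mathcal E=0$. This proves (c). ∎

## 5. Proof of Corollary 3

Take $\mathcal A=\pi$, which lies strictly between $\theta$ and $2\pi-\theta$. With $z_0$ from (S10), put

$$
J_1=\big(\sqrt{J_\theta}+\sqrt{z_0}\,(\pi-\theta)\big)^2>J_\theta .
$$

By Section 4.2, there is a fixed nonnegative Hann pulse $\Omega_0$ of area $\theta$ with $J[\Omega_0]<J_1$. Choose $E_1>\max(\|\Omega_0\|_2^2,\,J_1/z_0)$. Choose $N_0$ so that $\mathcal H_{N_0}$ contains $\Omega_0$ and the pulses of Theorem 2(b) with $p=2$. For $N\ge N_0$, the set

$$
\mathcal D=\{\Omega\in\mathcal H_N:\ \|\Omega\|_1\le\pi,\ \|\Omega\|_2^2\le E_1\}
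$$

is compact and has $\Omega_0$ in its interior.

Given a small $\eta$, take $n_2\ge(1+E_1)/(2\pi\eta)$. If $N\le\nu-n_2$, then (A1)–(A3) hold throughout $\mathcal D$, with $s=0$. We claim that on the boundary of $\mathcal D$,

$$
K\sqrt{24\mathcal E}\ge J_1-C\sqrt\eta .
$$

If $\mathcal E>\eta$, this follows from $K\ge1/\eta$. Otherwise (S13) applies. Where the area equals $\pi$, combine it with (S14). Where the energy equals $E_1$, combine it with (S10). This proves the claim.

At $\Omega_0$, (S19) gives $K\sqrt{24\mathcal E}=J[\Omega_0]+O(\sqrt\eta)$. For small $\eta$, the minimum of $\mathcal E$ over $\mathcal D$ is therefore attained in the interior, and it is a local minimum on $\mathcal H_N$. By Theorem 1, its value is at least $J_\theta^2/(48K^2)$.

By Theorem 2(b), the infimum over $\mathcal H_N$ is $O(K^{-4})$. Since $K\ge2\pi n_2$, this is strictly smaller once $n_2$ is large enough. ∎
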